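# Dominance-Preserving Estimation of Income Densities: an $n^{-2/5}$ Barrier in Models with Three or Four Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimator of an income density *respects gifts* if raising incomes in the sample never lowers an estimated quantile. It *respects transfers* if a progressive transfer within the sample never lowers the estimated generalized Lorenz curve. We prove that these requirements limit the accuracy of every estimator, linear or not, even when a parametric model is known to be correct.

In the three-parameter generalized gamma, Singh–Maddala and Dagum models, an estimator that respects gifts can have $L_1$ error $o_P(n^{-2/5})$ only on a null set of parameters. The same holds for transfers in the four-parameter generalized beta model of the second kind with finite variance. Both statements follow from a theorem for smooth models satisfying a Chebyshev condition. In the named models, a multiplicative gamma kernel estimator meets both requirements and attains $n^{-2/5}$, even when the density is unbounded at zero. We also bound from below the ranking reversals that faster estimators must commit. The result for gifts does not extend to two parameters: in the lognormal, Weibull and log-logistic models, gifts can be respected at the rate $n^{-1/2}$.

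*Key words and phrases*: Asymmetric kernel, smoothed histogram, $L_1$ error, stochastic dominance, Lorenz curve, transfer principle, Korovkin theorem, income distribution. *JEL Classification*: C13, C14, D31. *MSC 2020*: 62G07, 62C20, 60E15.

## 1 Introduction

Income densities live on $[0,+\infty)$, have long tails and may be unbounded at zero. The gamma kernel estimator of Chen (2000) and the smoothed histogram of Gawronski and Stadtmüller (1980) are designed for this support. Bouezmarni and Scaillet (2003) study their consistency, uniformly, in $L_1$ and at a pole, and compare them with a parametric fit on Brazilian incomes. For smooth densities such estimators converge at the rate $n^{-2/5}$, which is usually defended as the best rate available to nonnegative kernels.

That defence covers few competitors. The $L_1$ lower bound of Devroye and Penrod (1984) concerns convolution estimators. Non-minimaxity results for asymmetric kernels concern one kernel family at a time (Bertin et al. (2023); see Ouimet (2026) for the gamma kernel). Nonnegativity of the estimate is no obstacle to faster convergence, as the nonlinear estimators of Terrell and Scott (1980), Jones, Linton and Nielsen (1995) and Hirukawa and Sakudo (2014) show. A correct parametric fit reaches $n^{-1/2}$. One may therefore ask what is gained by accepting $n^{-2/5}$.

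The answer given here comes from the use of income distributions in welfare comparisons. These rest on two principles: a gift is an improvement, and so is a transfer from a richer to a poorer person (Atkinson (1970), Shorrocks (1983)). An estimator can reverse such comparisons. For example, the maximum likelihood lognormal fit has log-quantiles $\bar y+s\Phi^{-1}(u)$, where $\bar y$ and $s$ are the mean and standard deviation of the log-incomes $y_i$. The derivative in $y_i$ is $n^{-1}\{1+\Phi^{-1}(u)(y_i-\bar y)/s\}$. A small gift to anyone with $y_i>\bar y+0.8s$ thus lowers the fitted first decile.

For the lognormal model this defect can be removed with no loss in rate. We prove that it cannot be removed in smooth three-parameter models satisfying a Chebyshev condition, which include the usual three-parameter income models. There, no estimator that respects gifts beats $n^{-2/5}$, except on a null set of parameters. Transfers impose the same barrier in four-parameter models of this kind with finite variance. The estimator may be nonlinear and discontinuous, and it may use the model. In the standard models a gamma kernel estimator that ignores the model attains the barrier.

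The proof borrows from Korovkin (1953) the idea of trapping a function between parabolas. Gal and Niculescu (2020) extend his theorem to certain monotone sublinear operators. Our conclusion also resembles the order barrier for monotone difference schemes (Godunov (1959), Harten, Hyman and Lax (1976)). Those results are deterministic and assume more of the operator than monotonicity. The additional step here shows that monotonicity and accuracy in probability force an arbitrary estimator to be local, and hence noisy. We know of no earlier lower bound for density estimation under dominance preservation alone.

Section 2 defines the estimators and the models. Section 3 contains the lower bounds. Section 4 shows that asymmetric kernels and smoothed histograms attain them, and Section 5 treats models with two parameters. Section 6 concludes. All proofs are in the appendix.

## 2 Dominance-preserving estimators and income models

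Fix $r\in\{1,2\}$. For a distribution on $[0,+\infty)$ with quantile function $Q$, define its *curve* by

$$C(u)=Q(u)\quad (r=1),\qquad C(u)=\int_0^uQ(w)\,dw\quad(r=2).$$

The second is the generalized Lorenz curve. For a sample $\mathbf x\in(0,+\infty)^n$, let $C_{\mathbf x}$ be the curve of its empirical distribution.

We write $\mathbf x\preceq_r\mathbf y$ if $C_{\mathbf x}\le C_{\mathbf y}$ and, when $r=2$, the two samples have the same mean. Up to relabelling, $\mathbf x\preceq_1\mathbf y$ says that $\mathbf y$ arises from $\mathbf x$ by gifts. Likewise $\mathbf x\preceq_2\mathbf y$ says that it arises by finitely many progressive transfers (Marshall, Olkin and Arnold (2011)).

An estimator is a Borel map $\mathbf x\mapsto\hat f_{\mathbf x}$ into the probability densities on $[0,+\infty)$. Its curve is denoted by $\hat C_{\mathbf x}$. It *preserves* $\preceq_r$ if $\mathbf x\preceq_r\mathbf y$ implies $\hat C_{\mathbf x}\le\hat C_{\mathbf y}$. For an estimator that reproduces the sample mean, the case $r=2$ is the transfer principle for the ordinary Lorenz curve.

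The main theorem needs much less. Fix a compact interval $J\subset(0,1)$ of positive length. An estimator *preserves $\preceq_r$ up to $\tau$ on a set $\mathcal S$ of samples* if

$$\hat C_{\mathbf x}(u)\le\hat C_{\mathbf y}(u)+\tau\qquad\text{for all }u\in J\text{ and all }\mathbf x,\mathbf y\in\mathcal S\text{ with }\mathbf x\preceq_r\mathbf y. \tag{1}$$

Models are described by quantile functions $Q_\theta$, with $\theta$ in an open set $\Theta\subset\mathbb R^3$. Throughout, $Q_\theta(u)$ is infinitely differentiable on $\Theta\times(0,1)$, with $Q_\theta>0$ and $Q_\theta'>0$.

We call $d$ functions a *Chebyshev system* if every nontrivial linear combination has at most $d-1$ zeros, counted with multiplicity (Karlin and Studden (1966)).

**Condition 1 (Gifts, three parameters)** *The quantile function is $Q_\theta$. For each $\theta$, the three functions $\partial_{\theta_j}\log Q_\theta$ form a Chebyshev system on $(0,1)$ whose span contains the constants.*

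**Condition 2 (Transfers, four parameters)** *The quantile function is $\mu Q_\theta$, where $\mu>0$ and $\int_0^1Q_\theta=1$. For each $\theta$, the four functions $1$ and $\partial_{\theta_j}\log Q_\theta$ form a Chebyshev system on $(0,1)$. Locally in $\theta$, the function $Q_\theta$ and its $\theta$-derivatives of order at most two are dominated by a square integrable function.*

We write $\vartheta=\theta$ under Condition 1 and $\vartheta=(\theta,\mu)$ under Condition 2. The sample $\mathbf X=(X_1,\dots,X_n)$ is i.i.d. with density $f_\vartheta$. The first two examples are standard income models (McDonald (1984)). In both, all parameters are positive and $t=a\log(x/s)$.

**Example 1.** The generalized gamma densities
$$f(x)=\frac{a\exp(pt-e^t)}{x\,\Gamma(p)}$$
satisfy Condition 1.

**Example 2.** The generalized beta densities of the second kind,
$$f(x)=\frac{a\,e^{pt}}{x\,B(p,q)\,(1+e^t)^{p+q}},$$
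satisfy Condition 2 on the finite-variance region $aq>2$. With $p$ or $q$ held fixed they satisfy Condition 1, with no moment restriction. This covers the Singh–Maddala ($p=1$) and Dagum ($q=1$) models.

In both examples the density is unbounded at zero when $ap<1$.

**Example 3.** Let $f_0$ be any infinitely differentiable positive density on $(0,+\infty)$ with $xf_0(x)$ bounded, and let $Q_0$ be its quantile function. For small $\theta$, the functions $Q_0(u)\exp(\theta_1+\theta_2u+\theta_3u^2)$ satisfy Condition 1. If $f_0$ has finite variance, the functions $Q_0(u)\exp(\theta_1u+\theta_2u^2+\theta_3u^3)$, normalized to have integral one, give a model satisfying Condition 2. The barrier is therefore present around every such density.

## 3 Lower bounds for dominance-preserving estimators

The main result relates the error in the curve, the error in the density and the size of ranking reversals. In this section Condition $r$ is assumed, and $K$ is a compact set of parameters with Lebesgue measure $|K|>0$.

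**Theorem 3.1 (Accuracy versus Dominance)** *Let $h=h_n\to0$ with $nh^4\to\infty$, and let*
$$\alpha_n=o(h^2),\qquad \epsilon_n=o\big((nh)^{-1/2}\big),\qquad \tau_n=o\big(h^r(nh)^{-1/2}\big).$$
*For each $n$, take any estimator that preserves $\preceq_r$ up to $\tau_n$ on a Borel set $\mathcal S_n$. Then*
$$\int_K\mathbb P_\vartheta\Big(\mathbf X\in\mathcal S_n,\ \ \sup_J|\hat C_{\mathbf X}-C_\vartheta|\le\alpha_n,\ \ \|\hat f_{\mathbf X}-f_\vartheta\|_1\le\epsilon_n\Big)\,d\vartheta\longrightarrow0.$$

The error in the curve is at most a constant times the $L_1$ error when the latter is small (Lemma A.1). The choice $h=n^{-1/5}$ therefore gives the barrier.

**Corollary 3.1 (The $n^{-2/5}$ Barrier)** *For each $\eta>0$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, every estimator preserving $\preceq_r$ satisfies*
$$\frac1{|K|}\int_K\mathbb P_\vartheta\big(\|\hat f_{\mathbf X}-f_\vartheta\|_1\le c\,n^{-2/5}\big)\,d\vartheta\le\eta .$$
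*In particular, a sequence of such estimators has $L_1$ error $o_P(n^{-2/5})$ only on a null set of parameters.*

An exceptional set is unavoidable, since a constant estimator preserves both orders and is exact at one parameter.

The barrier is higher if the estimated quantiles or Lorenz ordinates must be root-$n$ consistent, which is a plug-in property in the sense of Bickel and Ritov (2003).

**Corollary 3.2 (Curve Accuracy versus Density Accuracy)** *Let $n^{-1/2}\le\alpha_n\to0$. For a sequence of estimators preserving $\preceq_r$, the relations*
$$\sup_J|\hat C_{\mathbf X}-C_\vartheta|=O_P(\alpha_n),\qquad\|\hat f_{\mathbf X}-f_\vartheta\|_1=o_P\big(n^{-1/2}\alpha_n^{-1/4}\big)$$
*hold together only on a null set of parameters. For $\alpha_n=n^{-1/2}$ the density rate is thus limited to $n^{-3/8}$.*

For an arbitrary estimator, define the largest reversal available from the sample $\mathbf x$ by
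$$V_n(\mathbf x)=\sup\{\hat C_{\mathbf x}(u)-\hat C_{\mathbf y}(u):\ \mathbf y\succeq_r\mathbf x,\ u\in J\}.$$

**Corollary 3.3 (Size of the Reversals)** *Let $n^{-1/2}\le\epsilon_n=o(n^{-2/5})$, and suppose that $\|\hat f_{\mathbf X}-f_\vartheta\|_1=O_P(\epsilon_n)$ for each $\vartheta\in K$. Then*
$$\int_K\mathbb P_\vartheta\big(V_n(\mathbf X)\le\tau_n\big)\,d\vartheta\longrightarrow0\qquad\text{whenever}\quad\tau_n=o\big(\epsilon_n(n\epsilon_n^2)^{-r}\big).$$
*This remains true if $\mathbf y$ is restricted, in the definition of $V_n$, to any Borel set $\mathcal R_n$ with $\mathbb P_\vartheta(\mathbf X\in\mathcal R_n)\to1$ for each $\vartheta\in K$.*

Reversals therefore occur between typical samples. For a root-$n$ consistent estimator they are of order at least $n^{-1/2}$, which is the order of the sampling error.

**Remark 1** This last order is sharp. Every estimator satisfies (1) on the set where $\sup_J|\hat C_{\mathbf x}-C_{\mathbf x}|\le\tau/2$. For a root-$n$ consistent estimator, this set has probability tending to one whenever $\tau\sqrt n\to\infty$.

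Estimators that stay inside a compact part of the model cannot even be consistent.

**Theorem 3.2 (Inconsistency of Parametric Fits)** *Consider a sequence of estimators that preserve $\preceq_r$ and take their values in $\{f_\vartheta:\vartheta\in K\}$. There is no nonempty open set of parameters throughout which the sequence is weakly consistent in $L_1$.*

## 4 Rate optimality of asymmetric kernel estimators and smoothed histograms

The upper bounds use standard bias and variance arguments (Devroye and Györfi (1985)). Let $g_b$ be the gamma density with shape $1/b$ and scale $b$, and put
$$\hat f_b(x)=\frac1n\sum_{i=1}^n\frac1{X_i}\,g_b\Big(\frac x{X_i}\Big).$$
This is a gamma kernel estimator in multiplicative form; see Geenens (2017) for such estimators.

**Theorem 4.1 (Gamma Kernel)** *The estimator $\hat f_b$ preserves $\preceq_1$ and $\preceq_2$. Suppose that $\mathbb E\log^2X_1<\infty$, and that the density $\varphi$ of $\log X_1$ is $C^2$ with $D=\|\varphi'\|_1+\|\varphi''\|_1<\infty$. Then, for $0<b\le1$ and an absolute constant $A$,*
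$$\mathbb E\|\hat f_b-f\|_1\le A\Big\{Db+\frac{(1+\mathbb E\log^2X_1)^{1/2}}{n^{1/2}b^{1/4}}\Big\},\qquad\mathbb E\|\hat F_b-F\|_\infty\le A\{Db+n^{-1/2}\},$$
*where $\hat F_b$ and $F$ are the distribution functions.*

The hypotheses hold uniformly on compact parameter sets in Examples 1 and 2, including the unbounded densities. Taking $b=n^{-2/5}$ and using Corollary 3.1 gives the exact rate.

**Corollary 4.1 (Exact Rate)** *In each model of Examples 1 and 2, with the corresponding $r$, and for every compact $K$ with $|K|>0$,*
$$\inf_{\hat f\text{ preserving }\preceq_r}\ \sup_{\vartheta\in K}\ \mathbb E_\vartheta\|\hat f_{\mathbf X}-f_\vartheta\|_1\asymp n^{-2/5}.$$

In these models the choice $b=\alpha_n$ also attains the bound of Corollary 3.2, throughout the range $n^{-1/2}\le\alpha_n\le n^{-2/5}$.

The Poisson smoothed histogram, with $F_n$ the empirical distribution function, is
$$\hat f_k(x)=k\sum_{i\ge0}\Big\{F_n\Big(\frac{i+1}k\Big)-F_n\Big(\frac ik\Big)\Big\}\,e^{-kx}\frac{(kx)^i}{i!}.$$

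**Theorem 4.2 (Smoothed Histogram)** *For each integer $k\geq1$, the estimator $\hat f_k$ preserves $\preceq_1$. If $f$ is $C^2$ on $(0,+\infty)$, then*
$$\mathbb E\|\hat f_k-f\|_1\le\frac1{2k}\int_0^\infty\{|f'(x)|+x|f''(x)|\}\,dx+\{\pi(2+\mathbb EX_1)\}^{1/2}\,\frac{k^{1/4}}{n^{1/2}}.$$

In the three-parameter models of Examples 1 and 2 the bound is finite when $ap>1$ and the mean is finite. There, with $k\asymp n^{2/5}$, the smoothed histogram is rate optimal among all estimators that respect gifts. It does not respect transfers exactly, because a transfer can move the donor to a lower bin while leaving the recipient in the same bin.

## 5 Estimation in models with two parameters

Three parameters cannot be replaced by two in Condition 1.

**Theorem 5.1 (No Barrier with Two Parameters)** *Let $\log X_1=\nu+sY$, where $\nu\in\mathbb R$ and $s>0$ are unknown, and $Y$ has a known positive log-concave density $g$ on $\mathbb R$. For $n\ge3$ there is an estimator preserving $\preceq_1$ such that, for all $(\nu,s)$ and an absolute constant $A$,*
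$$\mathbb E\|\hat f_{\mathbf X}-f\|_1\le\frac A{\sqrt n}+\frac{2\|g\|_\infty}{sn}.$$

This covers the lognormal, Weibull and log-logistic models. The estimator interpolates the probability plot linearly between geometrically spaced order statistics. Linear interpolation has nonnegative weights and reproduces the model exactly.

## 6 Concluding remarks

In the standard income models of Examples 1 and 2, the rate $n^{-2/5}$ is the price of preserving the corresponding welfare ranking. Neither bias correction nor knowledge of the model avoids it. This gives nonnegative kernel smoothing an optimality property among all estimators that preserve the ranking.

Several questions remain open. We have not determined the optimal constant. We have not shown that four parameters are necessary for the result on transfers. Corollary 3.3 is shown to be sharp only at $\epsilon_n=n^{-1/2}$. Dominance of higher order and multivariate distributions are not treated.

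## A Appendix

### A.1 Verification of the examples of Section 2

Consider a model of Example 1 or 2 with $d$ free parameters, and suppose that the constant $1$ and the $d$ scores form a Chebyshev system. For $v\ne0$, the function $H=v\cdot\nabla_\vartheta F_\vartheta$ vanishes at $0$ and $+\infty$, and $H'$ has at most $d$ zeros. By Rolle's theorem, $H$ has at most $d-1$ zeros in $(0,+\infty)$. Since
$$v\cdot\nabla_\vartheta\log Q=-\frac{H(Q)}{Qf(Q)},$$
the parameter derivatives of $\log Q$ form a Chebyshev system. The scale parameter supplies the constants.

It remains to check the scores. Recall that differentiation lowers the number of zeros by at most one. Put $\ell(t)=\log(1+e^t)$.

- In Example 1, the constant and the scores span $1,t,e^t,te^t$. Two differentiations and division by $e^t$ leave the span of $1,t$.
- In Example 2 they span $1,t,\ell,\ell',t\ell'$. Two differentiations and division by $\ell''$ leave the span of $1,y,y\operatorname{artanh}y$, where $y=\tanh(t/2)$. The last function has positive second derivative in $y$.
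- With $p$ fixed they span $1,\ell,\ell',t\{p-(p+q)\ell'\}$. One differentiation and division by $\ell''$ leave the span of $1,y,p/y-(p+q)\log y$, where $y=e^t$. Again the last function has positive second derivative. The case of fixed $q$ follows from $t\mapsto-t$.

For the domination in Condition 2, let $t(u)$ be the quantile function of $a\log(X_1/s)$. The distribution and survival functions of this variable have the forms $e^{pt}H_1(e^t,p,q)$ and $e^{-qt}H_2(e^{-t},p,q)$. Here $H_1,H_2$ are positive and smooth up to zero in their first argument.

Take logarithms and differentiate implicitly. Locally uniformly in $(p,q)$, the function $t(u)$ and its parameter derivatives of order at most two are bounded by a constant times a power of $2+|\log\{u(1-u)\}|$. Moreover $t(u)\le-q^{-1}\log(1-u)+O(1)$. Since $Q_\theta$ is proportional to $e^{t(u)/a}$, domination holds when $aq>2$.

In Example 3 the relevant spans consist of the polynomials of degree at most two or three. Monotonicity for small $\theta$ holds because $(\log Q_0)'=1/\{Q_0f_0(Q_0)\}$ is bounded below. A multiple of $Q_0$ is a dominating function. ■

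### A.2 Proofs of the results of Section 3

Write $\Delta e(u)=e(u+h)-2e(u)+e(u-h)$.

**Lemma A.1** *Let $f,F,Q,C$ correspond to $\vartheta\in K$. Let $\hat F$ be a distribution function on $[0,+\infty)$ with curve $\hat C$. The following bounds are uniform on $K$.*

*(a) If $\alpha=\|\hat F-F\|_\infty$ is small, then $\sup_J|\hat C-C|=O(\alpha)$.*

*(b) If $\hat F$ has a density $\hat f$, if $\epsilon=\|\hat f-f\|_1$ is small, and if $J_0+[-h,h]\subset J$, then*
$$\int_{J_0}|\Delta(\hat C-C)(u)|\,du=O(h^r\epsilon).$$

**Proof.** We have $Q(u-\alpha)\le\hat Q(u)\le Q(u+\alpha)$ and
$$\int_0^u|\hat Q-Q|\le\int_0^{Q(u+\alpha)}|\hat F-F|.$$
These give (a).

For (b), put $\varrho(u)=(F-\hat F)(\hat Q(u))$. Since $\hat Q$ is monotone, both $\sup|\varrho|$ and the total variation of $\varrho$ are at most $\epsilon$. On $J$ we have $\hat Q(u)=Q(u+\varrho(u))$. The function $(u,\varrho)\mapsto Q(u+\varrho)-Q(u)$ has partial derivatives $O(\epsilon)$ and $O(1)$, so $\hat Q-Q$ has total variation $O(\epsilon)$ on $J$.

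Finally, $|\Delta(\hat C-C)(u)|$ is at most $h^{r-1}$ times the variation of $\hat Q-Q$ on $[u-h,u+h]$. Integrating over $u$ gives (b). ■

**Local coordinates.** Let $C_\theta$ be the curve of $Q_\theta$. For $v\ne0$,
$$v\cdot\nabla_\theta C_\theta\ \text{ has at most two zeros in }(0,1),\text{ counted with multiplicity.}\tag{2}$$
For $r=1$ this is assumed. For $r=2$ the function vanishes at $0$ and $1$ and its derivative has at most three zeros, so (2) follows from Rolle's theorem.

Fix $\theta^0\in\Theta$ and an interior point $u^0$ of $J$. By (2), the map
$$\theta\longmapsto z=(z_0,z_1,z_2)=\big(C_\theta(u),\,C_\theta'(u),\,\tfrac12C_\theta''(u)\big)$$
has an invertible differential. It therefore has a $C^1$ local inverse $\theta(z,u)$ on $Z\times J_0$, with values in a closed ball $\Theta_1\subset\Theta$. Here $Z$ is a closed cube centred at the image of $(\theta^0,u^0)$, and $J_0$ is a closed interval centred at $u^0$ and interior to $J$.

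We write $Q_z$ and $C_z$, suppressing the dependence on $u$.

**Lemma A.2** *After shrinking $Z$ and $J_0$, there is an interval $W=[w_-,w_+]\subset(0,1)$, with $J_0$ in its interior, such that the following hold uniformly in $u\in J_0$ and $z,z+v\in Z$.*

*(a) For $w\in W$,*
$$C_{z+v}(w)-C_z(w)=v_0+v_1(w-u)+v_2(w-u)^2+O(|v|\,|w-u|^3).$$

*(b) For each $\rho>0$ there is $c>0$ such that $|v_0|+|v_1|\le cv_2$ implies*
$$\begin{aligned}C_{z+v}(w)-C_z(w)&\ge cv_2&&\text{for }w\in W,\ |w-u|\ge\rho,\\ \log(Q_{z+v}/Q_z)&\ge cv_2&&\text{on }(0,w_-],\\ (-1)^{r-1}\log(Q_{z+v}/Q_z)&\ge cv_2&&\text{on }[w_+,1).\end{aligned}$$

**Proof.** By the choice of coordinates, $\partial_{z_i}C_z(w)$ agrees with $(w-u)^i$ to second order at $w=u$. This gives (a) on any compact $W$.

In particular, $\partial_{z_2}C_z$ has a double zero at $u$, and by (2) it is positive elsewhere in $(0,1)$. Compactness and integration along the segment from $z$ to $z+v$ give the first inequality of (b).

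For the tails, let $g=\partial_{z_2}\log Q_z$, evaluated at the centre of $Z\times J_0$. Put $\tilde g=(v/v_2)\cdot\nabla_z\log Q_z$. At finitely many given points, $\tilde g$ is as close to $g$ as desired when $Z$, $J_0$ and $(|v_0|+|v_1|)/v_2$ are small.

If $r=1$, choose any $w_-<u^0<w_+$. For small $c>0$, the function $g-c$ has signs $+,-,+$ at these three points, and so does $\tilde g-c$. By Condition 1, $\tilde g-c$ has at most two zeros. Hence $\tilde g>c$ on both tails.

If $r=2$, the function $\partial_{z_2}C_z(w)=\int_0^wgQ_z$ vanishes at $0,u^0,1$ and is positive between these points. Thus $g$ has signs $+,-,+,-$ at some points $w_-<w'<w''<w_+$ with $w'<u^0<w''$. For small $c$, both $\tilde g-c$ and $\tilde g+c$ have the same signs there. By Condition 2 each has at most three zeros. Hence $\tilde g>c$ on $(0,w_-]$ and $\tilde g<-c$ on $[w_+,1)$.

Integration along the segment completes the proof. ■

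Let $Z_0\subset Z_1\subset Z$ be concentric cubes with sides in the ratio $1:2:3$. Shrinking $J_0$ again, choose a neighbourhood $\Theta_0$ of $\theta^0$ that is mapped into $Z_0$ for every $u\in J_0$, with Jacobian bounded above and below.

**Coupled samples.** Let $U=(U_1,\dots,U_n)$ be independent uniform variables on $(0,1)$. For a function $T$ put
$$\bar T(w)=\frac1n\sum_iT(U_i)\,\mathbb 1\{U_i\le w\}.$$
For positive increasing $T$, define the sample $\mathbf x(T)$ by
$$x_i=T(U_i)\quad(r=1),\qquad x_i=m\,T(U_i)/\bar T(1)\quad(r=2).$$
When $r=2$, the number $m>0$ is a prescribed sample mean. When $r=1$, set $m=1$.

Let $h\to0$, $nh^4\to\infty$, $\lambda\to0$ and $\sigma=\lambda h^2$. For a polynomial $P(t)=P_0+P_1t+P_2t^2$ and a function $\beta\in C_c^\infty(\mathbb R)$, put
$$v(P)=\lambda(h^2P_0,\,hP_1,\,P_2),\qquad T[P,\beta](w)=Q_{z+v(P)}(w)+\sigma h^{1-r}\beta^{(r-1)}\Big(\frac{w-u}h\Big).$$
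For large $n$ this function is positive and increasing, and it has integral one when $r=2$. Its curve is $C_{z+v(P)}(w)+\sigma\beta((w-u)/h)$.

When $r=2$, let $N_n$ be the supremum of $|\bar\phi(w)-\int_0^w\phi|$ over $w\in[0,1]$, $\theta\in\Theta_1$ and $\phi\in\{1,Q_\theta,\partial_{\theta_j}Q_\theta\}$. These functions are Lipschitz in $\theta$ with a square integrable envelope. Hence the class of products $\phi\,\mathbb 1_{(0,w]}$ has polynomial $L_2$ bracketing numbers. Such a class is Donsker (van der Vaart (1998), Theorem 19.5), so $N_n=O_P(n^{-1/2})$.

Choose $\omega_n\to\infty$ with $\omega_n=o(\min\{\sqrt n\,h^2,h^{-1/2}\})$, and put
$$G_n=\{N_n\le\omega_nn^{-1/2}\}.$$
When $r=1$, let $G_n$ be the whole probability space. In both cases $\mathbb P(G_n)\to1$.

**Lemma A.3** *Fix $(P_-,\beta_-)$ and $(P_+,\beta_+)$. Suppose that $P_-+\beta_-<P_++\beta_+$ on $\mathbb R$, and that the coefficient of $t^2$ in $P_+-P_-$ is positive. For large $n$, on $G_n$,*
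$$\mathbf x(T[P_-,\beta_-])\preceq_r\mathbf x(T[P_+,\beta_+])$$
*simultaneously for all $z\in Z_1$, $u\in J_0$ and $m$.*

**Proof.** Denote the two functions by $T_\pm$, and put $t=(w-u)/h$. The difference $d=P_++\beta_+-P_--\beta_-$ satisfies $d(t)\ge2c_0(1+t^2)$ for some $c_0>0$. By Lemma A.2(a), the difference of the curves on $W$ is
$$\sigma\{d(t)+O(t^2|w-u|)\}.$$
This is at least $c_0\sigma$ when $|w-u|\le\rho$, for a small fixed $\rho$.

When $|w-u|\ge\rho$, the terms involving $\beta_\pm$ vanish for large $n$. The vector $v(P_+-P_-)$ has last coordinate of order $\lambda$ and other coordinates $O(\lambda h)$, so Lemma A.2(b) applies. Thus the difference of the curves is at least $c_0\sigma$ on all of $W$, and the tail inequalities of that lemma hold for $T_+/T_-$. For $r=1$ this gives $T_-\le T_+$ everywhere, as required.

For $r=2$, both samples have mean $m$ and are ranked as the $U_i$ are. We must therefore show that
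$$\bar T_+(w)/\bar T_+(1)\ge\bar T_-(w)/\bar T_-(1)\qquad\text{for all }w.\tag{3}$$
Put $D=T_+-T_-$, so that $\int_0^1D=0$. The parametric part of $D$ is an integral of $\nabla_\theta Q_\theta$ along a path of length $O(\lambda)$. The remaining part has total variation $O(\lambda h)$. Hence, on $G_n$,
$$\sup_w\Big|\bar D(w)-\int_0^wD\Big|=O(\lambda N_n)=o(\sigma),\qquad\bar T_-(1)=1+o(1).$$
Inequality (3) is equivalent to $\bar D(w)\ge\bar D(1)\bar T_-(w)/\bar T_-(1)$. On $W$ the left side is at least $c_0\sigma-o(\sigma)$ and the right side is $o(\sigma)$, so (3) holds there.

Finally, $\bar T_+(1)/\bar T_-(1)=1+o(\lambda)$. On the other hand, $T_+/T_-\ge e^{c\lambda}$ on the lower tail and $T_+/T_-\le e^{-c\lambda}$ on the upper tail, for some $c>0$. So every normalized income in the lower tail rises, and every one in the upper tail falls. Summing from the respective ends proves (3) outside $W$. ■

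The next lemma is the central step. Take
$$\sigma=h^r(nh)^{-1/2},\qquad\lambda=\sigma/h^2\to0,$$
and fix a sequence $\delta_n\to0$. Let $M_{\mathbf x}(w)\in[0,+\infty]$ be universally measurable and nondecreasing in $\mathbf x$ for $\preceq_r$. Say that $\mathbf x$ *fits* $z$ if
$$\max_{j=-1,0,1}|(M_{\mathbf x}-C_z)(u+jh)|\le\delta_nh^2\qquad\text{and}\qquad|\Delta(M_{\mathbf x}-C_z)(u)|\le\delta_n\sigma .$$

**Lemma A.4** *Uniformly in $u\in J_0$, $m$ and $M$,*
$$I_n:=\int_{Z_0}\mathbb P\{\mathbf x(Q_z)\text{ fits }z\}\,dz\longrightarrow0.$$

**Proof.** *Step 1: change the parameter, and undo the change near $u$.*

Choose a smooth $\beta$ supported in $[-3,3]$, with $0\le\beta(t)\le t^2$ everywhere and $\beta(t)=t^2$ on $[-2,2]$. Fix an integer $R\ge2$. For $s\in\{1/R,2/R,\dots,1\}$ put
$$z^s=z+(0,0,s\lambda),\qquad T_s=T[st^2,-s\beta],\qquad E_s(z)=\{\mathbf x(T_s)\text{ fits }z^s\}.$$
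We can write $T_s=Q_{z^s}\circ\psi$, where $\psi$ is an increasing diffeomorphism of $(0,1)$. It is the identity outside $[u-3h,u+3h]$, and
$$\psi'=1+O(\sigma h^{-r})=1+O((nh)^{-1/2}).$$
The density $\ell$ of $\psi(U_1)$ therefore satisfies $\int1/\ell=1+\int(\ell-1)^2/\ell=1+O(1/n)$.

By the Cauchy–Schwarz inequality, there is a constant $A$ such that, for every measurable set $B$,
$$\mathbb P(U\in B)^2\le A\,\mathbb P\{(\psi(U_1),\dots,\psi(U_n))\in B\}.$$
Hence $\mathbb P\{\mathbf x(Q_{z^s})\text{ fits }z^s\}^2\le A\,\mathbb P(E_s(z))$.

Integrate over $Z_1$, which contains $Z_0-(0,0,s\lambda)$ for large $n$, and sum over $s$. With $A'$ independent of $R$, this gives
$$RI_n^2\le A'\Big\{1+\sum_{s\ne s'}\int_{Z_1}\mathbb P\big(E_s(z)\cap E_{s'}(z)\big)\,dz\Big\}.\tag{4}$$
Since $R$ is arbitrary, it suffices to show that each integral in (4) tends to zero.

*Step 2: two fits force a gap.*

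By Lemma A.2(a), $\Delta(C_{z^s}-C_{z^{s'}})(u)=2(s-s')\sigma+o(\sigma)$. On $E_s(z)\cap E_{s'}(z)$, for large $n$, there is consequently a $j\in\{-1,0,1\}$ such that, at $w=u+jh$,
$$|M_{\mathbf x(T_s)}(w)-M_{\mathbf x(T_{s'})}(w)|\ge\frac\sigma{3R}.\tag{5}$$
Both values in (5) lie within $B_n=\delta_nh^2+2\sigma=o(h^2)$ of $C_z(w)$. Fix $j$, and let $E(z)$ be the part of $E_s(z)\cap E_{s'}(z)$ on which (5) holds for this $j$.

*Step 3: monotonicity makes such gaps rare.*

Fix $\gamma\in(0,1)$. Let $P(t)=\gamma+5(t-j)^2$ and $v=v(P)$. Since $0\le t^2-\beta(t)\le4(t-j)^2$, Lemma A.3 shows that, for large $n$, on $G_n$ and for all $z\in Z_1$,
$$\mathbf x(Q_{z-v})\preceq_r\mathbf x(T_s)\preceq_r\mathbf x(Q_{z+v}),\tag{6}$$
and likewise with $s'$. By Lemma A.2(a), $|C_{z\pm v}(w)-C_z(w)|\le2\gamma\sigma$ for large $n$.

Let $\kappa$ denote truncation to $[-B_n,B_n]$, and put
$$\Psi(z)=\kappa\big(M_{\mathbf x(Q_z)}(w)-C_z(w)\big).$$
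The map $\kappa$ is nondecreasing and 1-Lipschitz. Thus (5) and (6) give, on $G_n$ and for every $z\in Z_1$,
$$\begin{aligned}\Psi(z+v)-\Psi(z-v)+4\gamma\sigma&\ge\kappa\big(M_{\mathbf x(Q_{z+v})}(w)-C_z(w)\big)-\kappa\big(M_{\mathbf x(Q_{z-v})}(w)-C_z(w)\big)\\&\ge\frac\sigma{3R}\,\mathbb 1_{E(z)}.\end{aligned}$$

Integrate over $Z_1$ with $U$ fixed. The two integrals of $\Psi$ cancel outside the symmetric difference of $Z_1+v$ and $Z_1-v$, which has measure $O(\lambda)$. Their difference is therefore $O(B_n\lambda)=o(\sigma)$. Taking expectations,
$$\int_{Z_1}\mathbb P(E(z))\,dz\le12R\gamma|Z_1|+o(1)+|Z_1|\,\mathbb P(G_n^c).$$
Let $n\to\infty$ and then $\gamma\to0$. Summing over $j$ shows that the integrals in (4) tend to zero. ■

**Proof of Theorem 3.1**

By compactness it suffices to treat $\theta\in\Theta_0$ and, when $r=2$, $\mu$ in a compact subinterval of $(0,+\infty)$. Define
$$M_{\mathbf x}(w)=m^{-1}\inf\{\hat C_{\mathbf y}(w):\ \mathbf y\in\mathcal S_n,\ \mathbf y\succeq_r\mathbf x\},$$
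with $\inf\emptyset=+\infty$. This is nondecreasing in $\mathbf x$. Its strict sublevel sets are projections of Borel sets, so it is universally measurable. By (1),
$$|mM_{\mathbf x}-\hat C_{\mathbf x}|\le\tau_n\quad\text{on }J,\qquad\mathbf x\in\mathcal S_n .$$

Realize the sample as $\mathbf X=\mathbf x(Q_\theta)$, where $m=\mu\bar Q_\theta(1)$ if $r=2$. Put $\mu=1$ if $r=1$. Let $H_n$ be the event in the theorem. On $H_n\cap G_n$,
$$M_{\mathbf X}-C_\theta=m^{-1}(\hat C_{\mathbf X}-\mu C_\theta)+(\mu/m-1)C_\theta+O(\tau_n)\quad\text{on }J.$$
We bound the three terms on the right.

- The first is $O(\alpha_n)=o(h^2)$. By Lemma A.1(b) and Markov's inequality, its second difference is $O(h^r\epsilon_n)=o(\sigma)$ for at least half of the points $u\in J_0$.
- The second vanishes if $r=1$. If $r=2$, it is $O(N_n)=o(h^2)$, and its second difference is $O(h^2N_n)=o(\sigma)$.
- The third is $o(\sigma)$, and $\sigma=o(h^2)$.

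So there is a deterministic $\delta_n\to0$ such that, on $H_n\cap G_n$, the sample $\mathbf X$ fits $z(\theta,u)$ for at least half of the points $u\in J_0$.

Integrate the indicator of fitting over $u$, $U$ and the parameters. When $r=2$, first replace $\mu$ by $m$ at fixed $(\theta,U)$. On $G_n$ we have $d\mu\le2\,dm$, and $m$ stays in a fixed compact interval. Then replace $\theta$ by $z$ at fixed $u$. This yields
$$\int\mathbb P(H_n\cap G_n)\,d\vartheta=O\Big(\sup_{u,m}I_n\Big).$$
Lemma A.4 and $\mathbb P(G_n)\to1$ complete the proof. ■

**Proof of Corollary 3.1**

If the first claim fails, there are estimators along a subsequence for which the averaged probability exceeds $\eta$ with $c=c_n\to0$. Take $h=n^{-1/5}$, $\epsilon_n=c_nn^{-2/5}$ and $\tau_n=0$, and let $\mathcal S_n$ contain all samples. By Lemma A.1(a) we may take $\alpha_n=O(\epsilon_n)$. This contradicts Theorem 3.1.

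The second claim follows by dominated convergence, applied on a compact subset of positive measure of the set in question. ■

**Proof of Corollary 3.2**

Suppose both relations hold on a compact $K$ with $|K|>0$. By dominated convergence there is $\epsilon_n=o(n^{-1/2}\alpha_n^{-1/4})$ such that the integrated probability of an $L_1$ error above $\epsilon_n$ tends to zero.

Let $L_n\to\infty$ sufficiently slowly, and put $h=L_n\sqrt{\alpha_n}$. Then $h\to0$, $nh^4\to\infty$, $L_n\alpha_n=o(h^2)$ and $\epsilon_n\sqrt{nh}\to0$. Theorem 3.1, with curve tolerance $L_n\alpha_n$, gives a contradiction. ■

**Proof of Corollary 3.3**

The estimator satisfies (1) with $\tau=\tau_n$ on $\mathcal R_n\cap\{V_n\le\tau_n\}$. This set is universally measurable. Let $\mathcal S_n$ be a Borel subset that differs from it by a Lebesgue null set.

Put $h=L_n^{-3}(n\epsilon_n^2)^{-1}$, where $L_n\to\infty$. Then
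$$L_n\epsilon_n\sqrt{nh}=L_n^{-1/2},\qquad\frac{L_n\epsilon_n}{h^2}=L_n^7n^2\epsilon_n^5,\qquad\frac{h^r}{\sqrt{nh}}=L_n^{3/2-3r}\,\epsilon_n(n\epsilon_n^2)^{-r}.$$
If $L_n$ grows slowly enough, Theorem 3.1 applies with density tolerance $L_n\epsilon_n$ and curve tolerance $O(L_n\epsilon_n)$. Both tolerances are met with probability tending to one at each $\vartheta\in K$. Hence $\int_K\mathbb P_\vartheta(\mathbf X\in\mathcal S_n)\,d\vartheta\to0$. ■

**Proof of Theorem 3.2**

Suppose the sequence is consistent on an open set. Choose the local coordinates inside this set, with $u=u^0$ and, when $r=2$, a small interval of values of $m$.

Use Lemma A.1(a), dominated convergence and the change of variables in the proof of Theorem 3.1. They give a sequence $\alpha_n\to0$ such that
$$\sup_J|m^{-1}\hat C_{\mathbf x(Q_z)}-C_z|\le\alpha_n\tag{7}$$
outside a set of $(z,m,U)$ whose measure tends to zero. Put $\lambda=h^{1/2}$, so that $\sigma=h^{5/2}$. Let $h\to0$ so slowly that $nh^4\to\infty$ and $\alpha_n=o(\sigma)$.

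Choose $\beta\in C_c^\infty$ with $\beta(0)=1$ and $\beta(1)=\beta(2)=\beta(3)=0$. For $j=0,\dots,3$, choose quadratics $P_j^-<\beta<P_j^+$, with negative and positive leading coefficients respectively, such that $|P_j^\pm(j)-\beta(j)|\le1/20$.

For large $n$ there is a point $(z,m,U)$, with $z\in Z_1$ and $U\in G_n$, at which (7) holds for all eight translates $z+v(P_j^\pm)$. Let $\mathbf y=\mathbf x(T[0,\beta])$. Lemmas A.2(a) and A.3, together with preservation of $\preceq_r$, give
$$|m^{-1}\hat C_{\mathbf y}(u+jh)-C_z(u+jh)-\sigma\beta(j)|\le\sigma\{1/20+o(1)\},\qquad j=0,\dots,3.$$
The third difference of $m^{-1}\hat C_{\mathbf y}-C_z$ at these points is thus at least $\sigma/2$ in absolute value. But both curves come from compact parts of the model, so this difference is $O(h^3)=o(\sigma)$. This is a contradiction. ■

### A.3 Proofs of the results of Sections 4 and 5

**Proof of Theorem 4.1**

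Let $\xi$ have density $g_b$. If $\phi$ is increasing, or concave, then so is $x\mapsto\mathbb E\phi(x\xi)$. Hence smoothing preserves first order dominance, and it preserves the concave order between distributions with equal means. This proves the first assertion.

The $L_1$ distance is unchanged by taking logarithms. On that scale $\hat f_b$ is a convolution estimator whose kernel $\chi$ is the density of $\zeta=\log\xi$. The usual bounds for the gamma function and its logarithmic derivatives give
$$|\mathbb E\zeta|\le b,\qquad\mathbb E\zeta^2\le3b,\qquad\|\chi\|_\infty\le b^{-1/2}.$$
Taylor's formula then gives $\|\varphi*\chi-\varphi\|_1\le2Db$.

The expected $L_1$ norm of the stochastic part is at most $n^{-1/2}b^{-1/4}\int\sqrt{\varphi*\chi}$. By the Cauchy–Schwarz inequality,
$$\int\sqrt{\varphi*\chi}\le\big[\pi\{1+\mathbb E(\log X_1+\zeta)^2\}\big]^{1/2}.$$
This proves the first bound. Convolution contracts the supremum norm, so $\|\hat F_b-F\|_\infty\le\|F_n-F\|_\infty+2Db$. The Dvoretzky–Kiefer–Wolfowitz inequality gives the second bound. ■

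**Proof of Theorem 4.2**

Each $X_i$ is replaced by a gamma law with shape $\lceil kX_i\rceil$ and rate $k$. This law increases stochastically with $X_i$, so $\preceq_1$ is preserved.

Write $\hat f_k(x)=n^{-1}\sum_i\mathcal K(x,X_i)$. The kernel $\mathcal K$ integrates to one in each variable. If $Y_x$ has density $\mathcal K(x,\cdot)$, then $\mathbb EY_x=x+1/(2k)$. Taylor's formula reads
$$f(y)-f(x)=f'(x)(y-x)+\int_0^\infty f''(t)\,\Gamma_t(x,y)\,dt,$$
where $\Gamma_t(x,y)=(t-y)_+-(t-x)_++\mathbb 1\{x<t\}(y-x)\ge0$. The two properties of the kernel give
$$\int_0^\infty\mathbb E\,\Gamma_t(x,Y_x)\,dx=\frac{t^2}2-\frac{t^2}2+\frac t{2k}.$$
This yields the bias term.

Poisson probabilities with mean $kx$ are at most $(kx)^{-1/2}$. Hence, with $f_k=\mathbb E\hat f_k$,
$$\operatorname{Var}\hat f_k(x)\le n^{-1}(k/x)^{1/2}f_k(x).$$
Integrate the square root and apply the Cauchy–Schwarz inequality, using $\int_0^\infty x^{-1/2}(1+x)^{-1}dx=\pi$ and $\int(1+x)f_k\le2+\mathbb EX_1$. ■

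**Proof of Theorem 5.1**

Let $G$ be the distribution function of $Y$. Select the ranks $i$ that are powers of two not exceeding $(n+1)/4$, together with their mirror images $n+1-i$. Put $u_i=i/(n+1)$.

Let $S$ interpolate linearly the points $(G^{-1}(u_i),\log X_{(i)})$, and extend it with slope one at both ends. The estimator is the density of $\exp\{S(Y')+V\}$. Here $Y'$ has density $g$ and $V$ is uniform on $[0,1/n]$, and they are independent of each other and of the data. The function $S$ increases pointwise with the order statistics, so $\preceq_1$ is preserved.

Convolution with the law of $V$ contracts the total variation norm, and it moves the true law of $\log X_1$ by at most $2\|g\|_\infty/(sn)$. It therefore suffices to compare the laws of $\tilde S(Y')$ and $Y$, where $\tilde S=(S-\nu)/s$. At the selected ranks, $\tilde S(G^{-1}(u_i))=G^{-1}(U_{(i)})$, where the $U_{(i)}$ are uniform order statistics.

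Consider a cell $[u_i,u_{i'}]$ between consecutive selected ranks, of length $p$. Its distance from $\{0,1\}$ is at least $p/6$. Put
$$\eta=p^{-1}\max\{|U_{(i)}-u_i|,\,|U_{(i')}-u_{i'}|\}.$$
Both order statistics have variance at most $2p/n$, so $\mathbb E\eta=O((np)^{-1/2})$. All constants below are absolute.

The function $H=g\circ G^{-1}$ is positive and concave, so $|(\log H)'(u)|\le1/\min(u,1-u)$ almost everywhere. On the cell enlarged by $p/12$ at each end, $H$ is thus comparable to a constant $H_0$. The images of the cell and of its enlargement under $G^{-1}$ have lengths comparable to $p/H_0$, and on them $(\log g)'=O(H_0/p)$.

If $\eta$ is below a small absolute constant, it follows that, on the image of the cell,
$$\tilde S'=1+O(\eta),\qquad\tilde S(y)-y=O(\eta p/H_0),\qquad g(\tilde S(y))\,\tilde S'(y)=g(y)\{1+O(\eta)\}.$$
The excess of the estimated law over the true law contributed by this cell is then $O(\eta p)$. For larger $\eta$ the same bound holds, because the excess is at most $p$.

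The two end pieces have total mass $2/(n+1)$, and the $L_1$ distance is twice the total excess. Its expectation is therefore $O(n^{-1}+\sum\sqrt{p/n})$, where the sum is over the cells. The lengths $p$ decrease geometrically towards both ends, so this is $O(n^{-1/2})$. ■

## References

Atkinson, A. B. (1970). *On the Measurement of Inequality.* J. Econ. Theory, **2**, 244-263.

Bertin, K., Genest, C., Klutchnikoff, N. and Ouimet, F. (2023). *Minimax Properties of Dirichlet Kernel Density Estimators.* J. Multivariate Anal., **195**, 105158.

Bickel, P. J. and Ritov, Y. (2003). *Nonparametric Estimators Which Can Be "Plugged-in".* Ann. Statist., **31**, 1033-1053.

Bouezmarni, T. and Scaillet, O. (2003). *Consistency of Asymmetric Kernel Density Estimators and Smoothed Histograms with Application to Income Data.* Discussion paper, Institut de Statistique, Université catholique de Louvain.

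Chen, S. X. (2000). *Probability Density Function Estimation Using Gamma Kernels.* Ann. Inst. Statist. Math., **52**, 471-480.

Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

Devroye, L. and Penrod, C. S. (1984). *Distribution-Free Lower Bounds in Density Estimation.* Ann. Statist., **12**, 1250-1262.

Gal, S. G. and Niculescu, C. P. (2020). *A Nonlinear Extension of Korovkin's Theorem.* Mediterr. J. Math., **17**, 145.

Gawronski, W. and Stadtmüller, U. (1980). *On Density Estimation by Means of Poisson's Distribution.* Scand. J. Statist., **7**, 90-94.

Geenens, G. (2017). *Mellin-Meijer-Kernel Density Estimation on $\mathbb R^+$.* arXiv:1707.04301.

Godunov, S. K. (1959). *A Difference Method for Numerical Calculation of Discontinuous Solutions of the Equations of Hydrodynamics.* Mat. Sb., **47**, 271-306.

Harten, A., Hyman, J. M. and Lax, P. D. (1976). *On Finite-Difference Approximations and Entropy Conditions for Shocks.* Comm. Pure Appl. Math., **29**, 297-322.

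Hirukawa, M. and Sakudo, M. (2014). *Nonnegative Bias Reduction Methods for Density Estimation Using Asymmetric Kernels.* Comput. Statist. Data Anal., **75**, 112-123.

Jones, M. C., Linton, O. and Nielsen, J. P. (1995). *A Simple Bias Reduction Method for Density Estimation.* Biometrika, **82**, 327-338.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience, New York.

Korovkin, P. P. (1953). *On Convergence of Linear Positive Operators in the Space of Continuous Functions.* Dokl. Akad. Nauk SSSR, **90**, 961-964.

Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, New York.

McDonald, J. B. (1984). *Some Generalized Functions for the Size Distribution of Income.* Econometrica, **52**, 647-663.

Ouimet, F. (2026). *Minimax Properties of Gamma Kernel Density Estimators under $L^p$ Loss and $\beta$-Hölder Smoothness of the Target.* arXiv:2602.10103.

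Shorrocks, A. F. (1983). *Ranking Income Distributions.* Economica, **50**, 3-17.

Terrell, G. R. and Scott, D. W. (1980). *On Improving Convergence Rates for Nonnegative Kernel Density Estimators.* Ann. Statist., **8**, 1160-1163.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press, Cambridge.
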